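# Optimal common random numbers and the intrinsic complexity of a Random Simulator

Claude

*Autonomous unpublished manuscript*

**Abstract**

A family of laws is often fitted to data by simulating all its members from the same $m$ independent random inputs. Known oracle inequalities bound the resulting error through the regularity of the simulation code, although very different codes generate the same laws. We determine the smallest uniform simulation error that any code can have, in the worst case over Lipschitz, possibly noisy, features. For every $W_1$-compact family of laws on a separable Hilbert space and every $m$, it equals, up to universal constants, a chaining functional of the Wasserstein distances $W_1$ and $W_2$. For laws with second moments, the rate $m^{-1/2}$ is attainable if and only if Talagrand's functional $\gamma_2$ of the family is finite for $W_2$. The optimal code depends on $m$ and is slightly biased. This bias cannot be removed: in each dimension $D\ge3$ there is a family on which all exact codes lose a power of $m$. We compute the rates for Hölder densities, up to a logarithm at the critical dimensions, and derive oracle inequalities for estimation and model selection.

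## Introduction

Suppose that a few costly experiments $Y_1,\dots,Y_n$ are to be described by a family of laws whose features cannot be computed. The usual remedy is to draw inputs $X_1,\dots,X_m$ once, run a code $h(X_j,\theta)$ on them for every $\theta$, and keep the parameter whose outputs look most like the data. These *common random numbers* underlie the method of simulated moments [11, 14] and variational inference with fixed draws [8]. Rachdi, Fort and Klein [16] call the fitted object a *Random Simulator*, and ask how its risk depends on $n$, on $m$ and on the complexity of the model. They measure this complexity by the empirical process of the functions $h(\cdot,\theta)$. They obtain the rate $m^{-1/2}$, for instance, when these functions are $\alpha$-Hölder in $d<2\alpha$ variables.

They also observe that the laws do not determine the code. Let us see on an example how much this matters. Take the uniform laws on $[0,\theta]$, for rational $\theta\in[1/2,1]$. With the code $\theta X$, all the simulated means are accurate to order $m^{-1/2}$ at once. If instead each $\theta$ reads its own infinite set of binary digits of $X$, the laws are the same, but the uniform error does not tend to zero. So which part of the complexity belongs to the statistical model, and which part is an accident of programming?

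We answer this question for every compact model $\mathcal M$ and every budget $m$. Over all codes, exact or not, the best uniform error for Lipschitz and possibly noisy features is of the order of a quantity $\Gamma_m(\mathcal M)$ built from Wasserstein distances between pairs of laws. The constants are universal, and the outputs may be unbounded or infinite dimensional. For exact codes on $[0,1]^D$, the error of the sample mean is already at least of order $\Gamma_m(\mathcal M)/D$, up to an additive $m^{-1/2}$.

The choice of common random numbers has mostly been studied for the comparison of two systems; see Glasserman and Yao [9] and, recently, Sixta and Rosenthal [17]. On the line, quantile functions couple all pairs of laws optimally at once. For total variation this can be done within a factor 2 (Angel and Spinka [3]). For $W_1$ or $W_2$ in dimension two or more it cannot be done within any constant factor (Li and Anantharam [10]; see also [2]). Our result shows that this obstruction is harmless, because only the pairs along one tree need to be well coupled.

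The main tool is generic chaining [18, 19]. The lower bound rests on the decomposition theorem for empirical processes of Bednorz and Martynek [6], which builds on the solution of the Bernoulli conjecture [5]. In the upper bound, the truncation of long links goes back to bracketing arguments such as Ossiander's [13]. Bartl and Mendelson [4] also treat each link robustly, in order to estimate the means of a given class. In these works the class of functions is fixed. Here only the laws are fixed, and we optimize over all the classes that generate them.

Section 1 sets the framework. Section 2 gives the main result, Theorem 2.1, and discusses exact codes and other estimators. Section 3 evaluates the complexity for smooth densities. Section 4 treats model selection, and Section 5 contains the proofs.

## 1 General setting

The letter $L$ denotes universal constants, which may change from line to line.

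### 1.1 The model

*- Probabilistic modeling.* The outputs lie in a separable Hilbert space $(\mathcal Y,|\cdot|)$, for instance $\mathbb R^D$. For $1\le r\le\infty$, $W_r(\mu,\nu)$ is the infimum of $\|Z-Z'\|_{L_r}$ over the couplings $Z\sim\mu$, $Z'\sim\nu$. A *model* is a nonempty $W_1$-compact set $\mathcal M$ of laws with a finite first moment. We use the law itself as the parameter. The inputs $X,X_1,\dots,X_m$ are independent and uniform on $[0,1]$. Any random vector or random sequence is a Borel function of such an input.

**Definition 1.1. Simulator.** A simulator of $\mathcal M$ is a Borel map $h:[0,1]\times\mathcal M\to\mathcal Y$ such that each $h(X,\mu)$ is integrable. Its *bias* is
$$b(h)=\sup_{\mu\in\mathcal M}W_1\big(\mathrm{Law}(h(X,\mu)),\mu\big).$$
It is *exact* if $b(h)=0$.

When the laws are carried by $[0,1]^D$, we take simulators with values in this cube. Projecting on the cube preserves all the upper bounds below.

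### 1.2 Model performance

*- Features and simulation error.*

**Definition 1.2. Weight function.** Let $\mathbb F$ be a separable Hilbert space and $\omega$ a noise variable independent of $X$. A weight function is a Borel map $\tilde\rho(y,\omega)\in\mathbb F$ such that $\tilde\rho(0,\omega)$ is non-random and
$$\mathbb E\|\tilde\rho(y,\omega)-\tilde\rho(y',\omega)\|^p\le p!\,|y-y'|^p\qquad\text{for all }y,y'\text{ and all integers }p\ge1.$$
With independent copies $(X_j,\omega_j)$ of $(X,\omega)$, the *feature* of $\mu$ and its plug-in estimator are
$$\rho(\mu)=\int\mathbb E\tilde\rho(y,\omega)\,\mu(dy),\qquad \rho_h^m(\mu)=\frac1m\sum_{j=1}^m\tilde\rho(h(X_j,\mu),\omega_j).$$

**Example 1.1.** Every non-random 1-Lipschitz map is a weight function. Up to scaling, this covers the mean, a smooth kernel $y\mapsto K(\cdot-y)\in L_2$, and an expensive Lipschitz code applied to the simulated vector. A noisy example is the *sign weight* $\langle\omega,y\rangle$, where $\omega=\sum_{i\le D}\pm e_i$ has independent symmetric signs and $(e_i)$ is an orthonormal basis. Its moment condition follows from Khintchine's inequality.

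**Definition 1.3. Simulation error.** We set
$$\sigma_m(h,\tilde\rho)=\sup_{\mu\in\mathcal M}\|\rho_h^m(\mu)-\rho(\mu)\|,\qquad \Sigma_m(\mathcal M)=\inf_h\sup_{\tilde\rho}\mathbb E\,\sigma_m(h,\tilde\rho).$$
In $\mathbb R^D$ we also consider the fluctuation of the sample mean,
$$v_m(h)=\max_{i\le D}\mathbb E\sup_{\mu\in\mathcal M}\Big|\frac1m\sum_{j=1}^m h_i(X_j,\mu)-\mathbb Eh_i(X,\mu)\Big|.$$

These suprema are universally measurable, since the maps are Borel.

*- Complexity of a model.*

**Definition 1.4. Transport complexity.** A *system of nets* is an increasing sequence $(\mathcal N_k)_{k\ge0}$ of sets of laws with finite second moment, with $\mathcal N_0=\{\delta_0\}$ and $|\mathcal N_k|\le2^{2^k}$. A *chain* is a finite sequence $(\nu_0,\dots,\nu_K)$ with $\nu_k\in\mathcal N_k$. Its *cost* for $\mu$ is
$$\sum_{k=1}^K\sqrt{\frac{2^k}{m}}\;W_2(\nu_{k-1},\nu_k)+W_1(\nu_K,\mu).$$
We define
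$$\Gamma_m(\mathcal M)=\inf_{(\mathcal N_k)}\ \sup_{\mu\in\mathcal M}\ \inf_{\text{chains}}\ \text{cost}.$$

Notice that $\sqrt m\,\Gamma_m$ is nondecreasing in $m$, and is at least $\sup_\mu W_1(\mu,\delta_0)$.

We recall that $\gamma_2(T,d)=\inf\sup_{t\in T}\sum_{k\ge0}2^{k/2}\operatorname{diam}A_k(t)$. The infimum is over refining partitions $\mathcal A_k$ of $T$ with $|\mathcal A_0|=1$ and $|\mathcal A_k|\le2^{2^k}$, and $A_k(t)$ is the cell of $t$.

## 2 Inverse problem

Let $Y_1,\dots,Y_n$ be independent copies of $Y$, whose law need not belong to $\mathcal M$. Fix a weight function with values in a closed convex set $\mathbb F_0$, and a contrast $\Psi$. The risk and the criterion are
$$\mathcal R(\mu)=\mathbb E\Psi(\rho(\mu),Y),\qquad \mathrm{crit}(\mu)=\frac1n\sum_{i=1}^n\Psi(\rho_h^m(\mu),Y_i).$$
The estimator $\hat\mu$ of [16] minimizes the criterion. If a minimum is only approached, the tolerance is added to the bounds.

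**Assumption 2.1.** The map $\rho\mapsto\mathbb E\Psi(\rho,Y)$ is $A_\Psi$-Lipschitz on $\mathbb F_0$.

We put $\varepsilon_n=\mathbb E\sup_{\rho\in\mathbb F_0}|\frac1n\sum_i\Psi(\rho,Y_i)-\mathbb E\Psi(\rho,Y)|$, which does not depend on the model. For a non-random weight with $\operatorname{diam}\mathbb F_0\le1$ and $\Psi(\rho,y)=\|\rho-\tilde\rho(y)\|^2$, one has $A_\Psi\le2$ and $\varepsilon_n\le L/\sqrt n$.

### 2.1 Main result

**Theorem 2.1. Optimal simulation error.** *For every model $\mathcal M$ and every $m\ge1$,*
$$L^{-1}\,\Gamma_m(\mathcal M)\le\Sigma_m(\mathcal M)\le L\,\Gamma_m(\mathcal M).$$
*More precisely:*

*(i) There is a simulator $h$, depending only on $\mathcal M$ and $m$, such that $b(h)\le L\Gamma_m$ and, for every weight function and every $u\ge1$,*
$$\mathbb P\big(\sigma_m(h,\tilde\rho)>Lu\,\Gamma_m\big)\le e^{-u}.$$

*(ii) Every simulator satisfies $\Gamma_m\le L\sup_{\tilde\rho}\mathbb E\sigma_m(h,\tilde\rho)$. It suffices to take non-random real weights and sign weights in the supremum.*

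*(iii) If the laws are carried by $[0,1]^D$, every simulator satisfies*
$$\Gamma_m\le b(h)+LD\,\big(v_m(h)+m^{-1/2}\big).$$

By (iii), on the cube the characterization remains true without noisy weights, at the price of a factor $D$ and an additive $m^{-1/2}$.

**Corollary 2.1. The Monte Carlo rate.** *Up to universal constants, $\sup_m\sqrt m\,\Sigma_m(\mathcal M)$ equals $\gamma_2(\mathcal M\cup\{\delta_0\},W_2)$. In particular, $\Sigma_m(\mathcal M)=O(m^{-1/2})$ if and only if this functional is finite.*

**Corollary 2.2. Oracle inequality for estimation.** *Under Assumption 2.1, with the simulator of Theorem 2.1(i),*
$$\mathbb E\mathcal R(\hat\mu)\le\inf_{\mu\in\mathcal M}\mathcal R(\mu)+2\varepsilon_n+LA_\Psi\,\Gamma_m(\mathcal M).$$

### 2.2 Some comments

*- Exact simulators.* One might think that the bias in Theorem 2.1(i) is a convenience of the proof. It is necessary.

**Theorem 2.2. The price of exactness.** *For every $D\ge3$ there is a model on $[0,1]^D$ with $\Sigma_m(\mathcal M)=O(m^{-1/2})$ such that, for all large $m$, every exact simulator satisfies*
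$$v_m(h)\ge c_D\,\frac{m^{-2/(D+2)}}{\log m},\qquad c_D>0.$$

For this model no exact code satisfies the tightness assumption of [16] for all the coordinates. Yet Corollary 2.2 holds with the rate $m^{-1/2}$.

*- Other estimators.* In [16] the inputs may come from a database with unknown law $P$. It then makes sense to ask whether a different procedure could beat $\Gamma_m$. Consider the $2D$ weights $\tilde\rho(y)=\pm y_i$, the mean-squared contrast, and the constant scalar observation $Y=2$. The risk becomes
$$\mathcal R_P(\mu)=\Big(2-\int\tilde\rho(h(x,\mu))\,P(dx)\Big)^2.$$
Let $r_m(h)$ be the largest, over these weights, of the minimax remainders
$$\inf_{\hat\mu}\sup_P\mathbb E\big[\mathcal R_P(\hat\mu)-\inf_\mu\mathcal R_P(\mu)\big].$$
Here $\hat\mu$ is any procedure which knows $h$ and observes $m$ independent inputs of law $P$.

**Theorem 2.3. Lower bound for all procedures.** *Let the laws of $\mathcal M$ be carried by $[0,1]^D$ and have a common mean, and suppose that $\gamma_2(\mathcal M,W_2)=\infty$. For every fixed simulator $h$ which is exact for uniform inputs,*
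$$\limsup_{m\to\infty}\frac{r_m(h)}{\Gamma_m(\mathcal M)}\ge\frac1{LD}.$$

**Remark 2.1.** We do not characterize the best error among exact simulators of a general model. We also make no claim on the cost of computing the optimal simulator.

## 3 About the complexity in Theorem 2.1

### 3.1 Two lower bounds

**Proposition 3.1.** *Consider more than $2^{2^k}$ laws in $\mathcal M$.*

*(a) If their mutual $W_1$ distances are at least $a$, then $\Gamma_m\ge\frac a2\min\big(1,\sqrt{2^k/m}\big)$.*

*(b) If every coupling $(Z,Z')$ of two of them satisfies $\mathbb P(|Z-Z'|\ge a)\ge\tau$, then $\Gamma_m\ge\frac a{16}\min\big(\tau,\sqrt{\tau2^k/m}\big)$.*

### 3.2 Smooth densities

Let $\beta>0$. Let $\mathcal D_\beta$ be the set of densities on $[0,1]^D$ whose $\beta$-Hölder norm is at most $R$, where $R$ is large enough in terms of $\beta$ and $D$. Let $\mathcal D_\beta^+$ consist of those bounded below by $1/2$. For these models, the constants $c$, $C$ and those implicit in $\asymp$ depend on $\beta,D,R$.

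**Theorem 3.1.** *(i) If $D\ne2\beta+2$, then*
$$\Gamma_m(\mathcal D_\beta^+)\asymp m^{-1/2}+m^{-(\beta+1)/D}.$$
*(ii) If $D\ne\beta+2$, then*
$$\Gamma_m(\mathcal D_\beta)\asymp m^{-1/2}+m^{-(\beta+1)/(\beta+D)}.$$
*At the excluded dimensions, the lower bounds hold, and the upper bounds hold with an extra factor $\log(2m)$. The same is true for the submodels whose mean is the centre of the cube.*

*(iii) The model $\mathcal D_\beta^+$ has an exact simulator, independent of $m$, with the following property. For every input law $P$ and every non-random real weight,*
$$\mathbb E\sup_\mu\Big|\rho_h^m(\mu)-\int\tilde\rho(h(x,\mu))\,P(dx)\Big|$$
*obeys the upper bound of (i).*

**Remark 3.1.** The condition $D<2(\beta+1)$ is the counterpart, for laws, of the condition $d<2\alpha$ of [16]. Above this threshold no code restores the rate $m^{-1/2}$. For the centred submodel of $\mathcal D_\beta^+$ with an exact code and an unknown input law, Theorem 2.3 and (iii) then show that no procedure improves the exponent $(\beta+1)/D$.

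**Remark 3.2.** When the densities may vanish, mass has to jump across empty regions. The distances $W_1$ and $W_2$ then scale differently, and the rate in (ii) uses both. A positive lower bound on the density is also known to matter for estimation in Wasserstein distance [12].

## 4 Model selection

The penalty proposed in [16] contains the expectation that the simulation is meant to approximate. The transport complexity gives a deterministic penalty, which involves neither the features nor the law of $Y$ beyond the constant $A_\Psi$.

Let $(\mathcal M_i)$ be countably many models, and let $x_i\ge0$ satisfy $\sum_ie^{-x_i}\le1$. We choose $(\hat\imath,\hat\mu)$ by minimizing $\mathrm{crit}_i(\mu)+\mathrm{pen}(i)$ over $i$ and $\mu\in\mathcal M_i$, where $\mathrm{pen}\ge0$.

**Theorem 4.1. Oracle inequality for model selection.**

*(i) Suppose that Assumption 2.1 holds and $\operatorname{diam}\mathbb F_0\le1$. Give each model the simulator of Theorem 2.1(i). For a suitable universal constant $L_0$, take*
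$$\mathrm{pen}(i)=A_\Psi\Big(L_0\,\Gamma_m(\mathcal M_i)+\sqrt{x_i/(2m)}\Big).$$
*Then*
$$\mathbb E\mathcal R(\hat\mu)\le\inf_i\Big(\inf_{\mathcal M_i}\mathcal R+2\,\mathrm{pen}(i)\Big)+2\varepsilon_n+\frac{2A_\Psi}{\sqrt m}.$$

*(ii) Let $\mathcal M_1$ consist of laws on $[0,1]^D$ with a common mean, and give it any exact simulator. Suppose that $\tau=\frac12\big(\Gamma_m(\mathcal M_1)/(LD)-m^{-1/2}\big)$ is positive. Take the mean-squared contrast and $Y=2$. There are a weight $\pm y_i$ and a one-point model $\mathcal M_2$ such that:*

- *the risk of $\mathcal M_2$ is smaller by at least $2\tau$ than that of every law of $\mathcal M_1$;*
- *if $\mathrm{pen}(1)\le\tau$, then $\mathcal M_1$ is selected with probability at least $1-e^{-m\tau^2/2}$.*

## 5 Proofs

### 5.1 Preliminary lemmas

We use three published results.

**(F1) Bernstein's inequality in Hilbert space** [15]. Let $\xi_1,\dots,\xi_m$ be independent copies of $\xi$, with $\mathbb E\|\xi\|^p\le p!\,\epsilon^2\lambda^{p-2}$ for all integers $p\ge2$. For $x>0$, with probability at least $1-2e^{-x}$,
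$$\Big\|\frac1m\sum_j\xi_j-\mathbb E\xi\Big\|\le L\Big(\epsilon\sqrt{\frac xm}+\frac{\lambda x}m\Big).$$

**(F2) Decomposition of empirical processes** ([6]; [19, Theorem 6.8.3]). Let $\xi_1,\dots,\xi_m$ be i.i.d. Let $\mathcal F\ni0$ be a finite class of bounded centred functions, and $s=\mathbb E\sup_f|\frac1m\sum_jf(\xi_j)|$. One can write $f=u_f+w_f$ with
$$\gamma_2(\{u_f\},L_2)\le L\sqrt m\,s,\qquad \mathbb E\sup_f\frac1m\sum_j|w_f(\xi_j)|\le Ls.$$
In particular $\|w_f\|_{L_1}\le Ls$. By subtracting the decomposition of $0$, we may assume that $u_0=0$.

**(F3) Properties of $\gamma_2$** [18, Section 1.3]. If $T_k$ are subsets of a metric space containing $T$, with $|T_0|=1$ and $|T_k|\le2^{2^k}$, then $\gamma_2(T,d)\le L\sup_{t\in T}\sum_k2^{k/2}d(t,T_k)$. Moreover $\gamma_2(T,d)\le L\sup\gamma_2(T',d)$, where $T'$ runs over the finite subsets of $T$.

The first lemma is the usual gluing of couplings.

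**Lemma 5.1.** *Consider a countable rooted tree, with a law on $\mathcal Y$ at each vertex and a coupling of the two laws on each edge. There are Borel functions $Z_t$ of $X$, indexed by the vertices, which realize all these couplings.*

*Proof.* Disintegrate each coupling with respect to the parent, and draw the variables from the root outwards. Their joint law lives on a Polish space, so it is the law of a Borel function of $X$. □

The second is a classical convexity argument for near-best approximation. It will keep the constants free of the dimension. Let $E$ be a finite dimensional subspace of a normed space. We say that $z\in E$ *fits* $u$ if $\|u-z\|\le2\operatorname{dist}(u,E)$.

**Lemma 5.2.** *If $z$ fits $u$, then for every $u'$ there is a $z'$ which fits $u'$ and satisfies $\|z-z'\|\le9\|u-u'\|$.*

*Proof.* Put $\delta=\|u-u'\|$, $r=\operatorname{dist}(u',E)$ and $a=\|u'-z\|$. Then $a\le2r+3\delta$. If $a\le2r$, keep $z$. Otherwise let $z^*$ be a nearest point of $E$ to $u'$, and set
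$$z'=(1-t)z+tz^*,\qquad t=\frac{a-2r}{a-r}\in(0,1].$$
We get $\|u'-z'\|\le(1-t)a+tr=2r$ and $\|z-z'\|\le t(a+r)\le3(a-2r)\le9\delta$. □

### 5.2 Proof of Theorem 2.1(i)

If $\Gamma_m=0$, then $\mathcal M=\{\delta_0\}$ and we take $h=0$. Otherwise choose nets for which every $\mu$ has a chain of cost less than $2\Gamma_m$. Let $t(\mu)$ be the first such chain in a fixed enumeration. It is a Borel function of $\mu$.

*Construction.* The chains form a tree, in which the parent $t^-$ of $t=(\nu_0,\dots,\nu_k)$ is obtained by deleting $\nu_k$. There are at most $2^{2^{k+1}}$ chains of depth $|t|=k$. By Lemma 5.1 there are variables $Z_t\sim\nu_k$ with
$$\|Z_t-Z_{t^-}\|_{L_2}=W_2(\nu_{k-1},\nu_k)=:\epsilon_t.$$
Put $\lambda_t=\epsilon_t\sqrt{m/2^{|t|}}$, and call the step $t$ *long* if $|Z_t-Z_{t^-}|>\lambda_t$. This has probability at most $2^{|t|}/m$.

Let $I_t$ be the indicator that no step from the root to $t$, including $t$, is long. Then $\mathbb P(I_t=0)\le2^{|t|+1}/m$. We stop each path just before its first long step:
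$$H_t=\sum_{t'\preceq t}I_{t'}\,(Z_{t'}-Z_{t'^-}),\qquad h(X,\mu)=H_{t(\mu)}.$$
The sum runs over the steps from the root to $t$.

*Bias.* By the Cauchy–Schwarz inequality,
$$\mathbb E|H_t-Z_t|\le\sum_{t'\preceq t}\epsilon_{t'}\sqrt{2^{|t'|+1}/m}.$$
Adding the last term of the cost gives $b(h)\le2\sqrt2\,\Gamma_m$. The map $y\mapsto\mathbb E\tilde\rho(y,\omega)$ is 1-Lipschitz, so $\|\mathbb E\rho_h^m(\mu)-\rho(\mu)\|\le b(h)$.

*Fluctuations.* Let $\xi_t=\tilde\rho(H_t,\omega)-\tilde\rho(H_{t^-},\omega)$. The increment $H_t-H_{t^-}$ is bounded by $\lambda_t$ and has $L_2$ norm at most $\epsilon_t$. Hence $\mathbb E\|\xi_t\|^p\le p!\,\epsilon_t^2\lambda_t^{p-2}$ for $p\ge2$.

Apply (F1) to each $\xi_t$ with $x=u2^{|t|+2}$. Outside an event of probability at most
$$\sum_{k\ge1}2\cdot2^{2^{k+1}}e^{-u2^{k+2}}\le e^{-u},$$
the empirical mean of every $\xi_t$ is within $Lu\,\epsilon_t\sqrt{2^{|t|}/m}$ of its expectation. We sum along $t(\mu)$. Since $\tilde\rho(0,\omega)$ is non-random, we obtain $\|\rho_h^m(\mu)-\mathbb E\rho_h^m(\mu)\|\le Lu\Gamma_m$ for all $\mu$. □

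### 5.3 Proof of Theorem 2.1(ii) and (iii)

Let $s_m(h)$ be the supremum, over the sign weights, of
$$\mathbb E\sup_\mu\Big|\frac1m\sum_j\langle\omega_j,h(X_j,\mu)\rangle\Big|.$$
We shall prove that
$$\Gamma_m\le b(h)+L\,s_m(h).\tag{1}$$

Let us first deduce the theorem. The feature of a sign weight is zero, so $s_m(h)\le\sup_{\tilde\rho}\mathbb E\sigma_m(h,\tilde\rho)$. Jensen's inequality and Kantorovich–Rubinstein duality give the same bound for $b(h)$. This proves (ii). On the cube, we separate the coordinates, centre them and desymmetrize [20, Lemma 2.3.6]. This gives
$$s_m(h)\le D\big(2v_m(h)+m^{-1/2}\big),\tag{2}$$
and (iii) follows.

*Step 1: reduction to a finite problem.* Fix $\eta>0$ and a finite $\eta$-net $\mathcal M'$ of $\mathcal M$ for $W_1$. For $\mu\in\mathcal M'$, project $h(X,\mu)$ on the first $D$ basis vectors, and take the conditional expectation given a finite $\sigma$-field of $[0,1]$. Call the result $g_\mu(X)$. If $D$ and the $\sigma$-field are large enough, $\mathbb E|g_\mu(X)-h(X,\mu)|\le\eta$ for all $\mu\in\mathcal M'$.

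The functions $f_\mu(x,\omega)=\langle\omega,g_\mu(x)\rangle$ are centred and live on a finite probability space. By Jensen's inequality, the quantity $s$ of (F2) for this class is at most $s_m(h)$. So we obtain functions $u_\mu(x,\omega)$, and partitions $\mathcal A_k$ of $U=\{u_\mu\}\cup\{0\}$ as in the definition of $\gamma_2$, with
$$\|f_\mu-u_\mu\|_{L_1}\le Ls_m(h),\qquad\sum_k2^{k/2}\operatorname{diam}A_k(u_\mu)\le L\sqrt m\,s_m(h).\tag{3}$$
As $U$ is finite, we may assume that the cells are singletons from some level on. Cells of different levels are regarded as distinct. Choose a point $u_A$ in each cell $A$, and choose $0$ at the root.

*Step 2: return to laws on $\mathcal Y$.* The functions $u_A$ need not be linear in $\omega$, so they do not yet describe random vectors. Give the functions of $\omega$ the norm $\|u\|_\omega=\mathbb E_\omega|u|$, and identify $z\in\mathbb R^D$ with the linear function $\langle\omega,z\rangle$. Khintchine's inequality gives
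$$|z|/\sqrt2\le\|z\|_\omega\le|z|.$$

For each $x$, start with $z=0$ at the root and apply Lemma 5.2 down the tree of cells. We obtain vectors $z_A(x)\in\mathbb R^D$ which fit $u_A(x,\cdot)$. If $A'$ is the parent of $A$, then
$$|z_A(x)-z_{A'}(x)|\le9\sqrt2\,\|u_A(x,\cdot)-u_{A'}(x,\cdot)\|_\omega.$$
Squaring and integrating in $x$ gives
$$\|z_A-z_{A'}\|_{L_2}\le9\sqrt2\operatorname{diam}A'.\tag{4}$$
If $A=\{u_\mu\}$, the definition of a fit gives
$$\|z_A(x)-g_\mu(x)\|_\omega\le3\|u_\mu(x,\cdot)-f_\mu(x,\cdot)\|_\omega.$$
By (3), it follows that
$$\mathbb E|z_A(X)-g_\mu(X)|\le Ls_m(h).\tag{5}$$

*Step 3: the chains.* For $k\ge1$, let $\mathcal N_k$ consist of the laws of $z_A(X)$ for the cells of level less than $k$. Together with $\mathcal N_0=\{\delta_0\}$, this is a system of nets. For $\mu\in\mathcal M'$ let $\nu_k$ be the law attached to $A_{k-1}(u_\mu)$, and stop when this cell is a singleton.

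By (3) and (4), the $W_2$ part of the cost is at most $Ls_m(h)$. By (5), the $W_1$ part is at most $Ls_m(h)+\eta+b(h)$. Any other law of $\mathcal M$ uses the chain of a neighbour in $\mathcal M'$, at an extra cost $\eta$. Letting $\eta\to0$ proves (1). □

### 5.4 Proofs of Corollaries 2.1 and 2.2

*Corollary 2.1.* Write $\gamma=\gamma_2(\mathcal M\cup\{\delta_0\},W_2)$. If $\gamma<\infty$, take nearly optimal partitions, pick a law in each cell with $\delta_0$ at the root, and form chains as in Step 3. Letting their length tend to infinity gives $\sqrt m\,\Gamma_m\le2\gamma$.

Conversely, suppose that $\sqrt m\,\Gamma_m<B$ for all $m$, and fix a finite $\mathcal M'\subset\mathcal M$. For each $m$, choose nets and chains of cost less than $B/\sqrt m$. Their endpoints $e_m(\mu)$ satisfy
$$W_1(e_m(\mu),\mu)\le B/\sqrt m,\qquad\sum_k2^{k/2}W_2(e_m(\mu),\mathcal N_k)\le3B.$$
The second bound follows from the triangle inequality along the chain. Put $e_m(\delta_0)=\delta_0$. By (F3), the set of endpoints has $\gamma_2\le LB$.

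Pull the corresponding partitions back to $\mathcal M'\cup\{\delta_0\}$. We may use singletons from a level depending only on $|\mathcal M'|$. Hence one sequence of partitions occurs for infinitely many $m$. Lower semicontinuity of $W_2$ under weak convergence gives $\gamma_2(\mathcal M'\cup\{\delta_0\},W_2)\le LB$. By (F3), $\gamma\le LB$, and Theorem 2.1 concludes. □

*Corollary 2.2.* Let $\Delta_n$ be the supremum whose mean is $\varepsilon_n$. For all $\mu$,
$$|\mathrm{crit}(\mu)-\mathcal R(\mu)|\le\Delta_n+A_\Psi\sigma_m.\tag{6}$$
So $\mathcal R(\hat\mu)\le\inf\mathcal R+2\Delta_n+2A_\Psi\sigma_m$, and we take expectations. □

### 5.5 Proof of Theorem 2.2

In this proof, $c$ and $C$ depend on $D$.

*The model.* For an integer $i$ put
$$\delta=2^{-i},\qquad N=\delta^{-D},\qquad s=\big\lfloor\delta^{-1}\sqrt{N/\log_2N}\big\rfloor.$$
Since $D\ge3$, we have $2^i\le s\le N/4$ for $i\ge i_0$, where $i_0$ is large. Give each point $y$ of the grid $\{\delta,2\delta,\dots,1\}^D$ a *twin* $y-\delta e_1/2$. For a set $A$ of $s$ grid points, replace the points of $A$ by their twins, and let $\mu_A$ be the uniform law on the resulting $N$ points. The model consists of all these laws, for all $i\ge i_0$, and of the Lebesgue measure $\Lambda$ on the cube. It is compact.

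Let $\Lambda_i$ be the uniform law on the grid. Put $\Lambda$ in $\mathcal N_1$, put $\Lambda_i$ in $\mathcal N_i$, and put the laws $\mu_A$ in $\mathcal N_k$ as soon as $2^k\ge2s\log_2N$. The net $\mathcal N_k$ has two elements for $1\le k<i_0$, and at most $2+k+k2^{2^{k-1}}\le2^{2^k}$ afterwards.

We have $W_2(\Lambda,\Lambda_i)\le C\delta$ and $W_2(\Lambda_i,\mu_A)\le\delta\sqrt{s/N}$. So the chain passing through $\delta_0,\Lambda,\Lambda_i,\mu_A$ costs at most
$$m^{-1/2}\Big(C+C2^{i/2}\delta+\sqrt{4s\log_2N}\;\delta\sqrt{s/N}\Big)\le Cm^{-1/2}.$$
Thus $\Sigma_m=O(m^{-1/2})$.

*A large family leaves a choice.* Fix $i$ and an exact simulator. For almost every $x$, all the $h(x,\mu_A)$ lie among the $2N$ grid points and twins. Let $\mathcal A$ be a family of more than $2^{1-s}\binom Ns$ sets, and put $\eta=1/(8N^2)$. Call $y$ *frequent at $x$* if $h(x,\mu_A)=y$ for a fraction at least $\eta$ of the $A\in\mathcal A$. At least one value is frequent. We claim that
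$$\mathbb P(\text{at least two values are frequent at }X)\ge1/3.\tag{7}$$

Let $S$ be the set of points which lie in the support of $\mu_A$ for a fraction at least $1-1/(4N)$ of $\mathcal A$. If only one value is frequent at $x$, it is taken by a fraction at least $1-2N\eta=1-1/(4N)$ of $\mathcal A$. In particular it lies in $S$. If (7) fails, exactness therefore gives
$$\frac{|S|}N\ge\frac1{|\mathcal A|}\sum_{A\in\mathcal A}\mathbb P\big(h(X,\mu_A)\in S\big)>\frac23\cdot\frac34=\frac12.$$

By a union bound, at least half of the $A\in\mathcal A$ satisfy $S\subset\operatorname{supp}\mu_A$. A point and its twin never lie in the same support. So this inclusion prescribes, for more than $N/2$ grid points, whether they belong to $A$. Since $s\le N/4$,
$$|\mathcal A|\le2\binom{N/2}s\le2^{1-s}\binom Ns.$$
This contradiction proves (7).

*Sequential selection.* Suppose that $\eta^m>2^{1-s}$, and let $\mathcal A_0$ contain all the sets $A$. At step $j$, look at the values which are frequent at $X_j$ for $\mathcal A_{j-1}$. If there is only one, call it $y_j$. Otherwise take the first two in a fixed order, and let $y_j$ be the one with the larger $\langle\omega_j,\cdot\rangle$. Put
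$$\mathcal A_j=\{A\in\mathcal A_{j-1}:h(X_j,\mu_A)=y_j\}.$$
Then $|\mathcal A_j|\ge\eta^j\binom Ns$. So (7) applies at every step, and $\mathcal A_m$ is not empty.

Condition on the past and on $X_j$. If there is one frequent value, $\langle\omega_j,y_j\rangle$ has mean zero. If we chose between $y$ and $y'$, its mean is
$$\tfrac12\mathbb E|\langle\omega,y-y'\rangle|\ge\tfrac12\|y-y'\|_\infty\ge\delta/4.$$
Any $A\in\mathcal A_m$ produces all the outputs $y_j$. Hence $s_m(h)\ge\delta/12$.

The smallest $i\ge i_0$ with $m\log_2(8N^2)<s-1$ satisfies $\delta\ge c\,(m\log^{3/2}m)^{-2/(D+2)}$ for large $m$. Since $2/(D+2)<1/2$ and $3/(D+2)<1$, inequality (2) concludes. □

### 5.6 Proof of Theorem 2.3

For each weight $\pm y_i$, let $\rho_0$ be the common feature of the laws. For uniform inputs, set
$$g_\mu=\tilde\rho(h(\cdot,\mu))-\rho_0,\qquad S_k=\mathbb E\sup_\mu\sum_{j\le k}g_\mu(X_j).$$
By Jensen's inequality, $S_k$ is nondecreasing. Any real family $(G_\mu)$ satisfies $\sup|G_\mu|\le\sup G_\mu+\sup(-G_\mu)+|G_{\mu_0}|$, for any fixed $\mu_0$. Together with Theorem 2.1(iii), this gives
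$$\max_{\pm,\,i}\frac{S_m}m\ge\frac{\Gamma_m}{LD}-\frac1{\sqrt m}.\tag{8}$$

Draw independent uniform points $\xi_1,\dots,\xi_{2m}$, and let $P$ be their empirical measure. The observed inputs are obtained by drawing $m$ indices with replacement. Condition on these indices, and call their set $J$. The output $\hat\mu$ is independent of $(\xi_l)_{l\notin J}$, and each $g_\mu$ is centred. Therefore
$$\mathbb E\sum_{l\le2m}g_{\hat\mu}(\xi_l)\le S_{|J|}\le S_m.$$
On the other hand, the supremum of this sum over $\mu$ has mean $S_{2m}$. The function $(2-a)^2$ has slope at most $-2$ on $[-1,1]$. So, for each weight,
$$r_m(h)\ge(S_{2m}-S_m)/m.$$

Suppose that $r_m(h)\le\kappa\Gamma_m$ for $m\ge2^{k_0}$. Since $\sqrt m\,\Gamma_m$ is nondecreasing, we get for $M=2^K>2^{k_0}$
$$S_M\le2^{k_0}+\kappa\sum_{k<K}2^k\Gamma_{2^k}\le2^{k_0}+3\kappa M\Gamma_M.$$
By Corollary 2.1, $\sqrt M\,\Gamma_M\to\infty$. Comparing with (8) gives $\kappa\ge1/(LD)$. □

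### 5.7 Proofs of Proposition 3.1 and Theorem 3.1

*Proposition 3.1.* Let $G>\Gamma_m$, and take chains of cost less than $G$. By repeating the last law we may assume that $K\ge k$. Two of the given laws then share the same $\nu_k$. Each is within $W_1$ distance $G\max(1,\sqrt{m/2^k})$ of it, which gives (a).

For (b), each of the two chains satisfies $W_2(\nu_k,\nu_K)\le G\sqrt{m/2^k}$ and $W_1(\nu_K,\mu)\le G$. Glue these four couplings. If the two ends are at distance at least $a$, one of the four steps has length at least $a/4$. By Markov's inequality,
$$\tau\le\frac{8G}a+\frac{32\,G^2m}{2^ka^2}.$$
One of the two terms is at least $\tau/2$. □

*Theorem 3.1, upper bounds.* Let $\mathcal Q_\ell$ be the dyadic cubes of side $2^{-\ell}$. Let $\Pi_0p=\int p$. For $\ell\ge1$, let $\Pi_\ell$ be the $L_2$ projection on the functions which are polynomials of degree less than $\beta$ on each cube of $\mathcal Q_\ell$. Put $w_\ell(p)=\Pi_{\ell+1}p-\Pi_\ell p$.

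By Taylor's formula, each $p\in\mathcal D_\beta$ satisfies $p=1+\sum_{\ell\ge0}w_\ell(p)$, with $\|w_\ell(p)\|_\infty\le C2^{-\ell\beta}$. The function $w_\ell(p)$ lies in a space of dimension at most $C2^{\ell D}$, and has integral zero on each cube of $\mathcal Q_\ell$.

Write $d_\ell=\|w_\ell(p)-w_\ell(q)\|_\infty$. For $r=1,2$, the dyadic transport inequality [7] gives
$$W_r^r(p,q)\le C\sum_{\ell\ge1}2^{-r\ell}\sum_{Q\in\mathcal Q_\ell}\Big|\int_Q(p-q)\Big|\le C\sum_{\ell\ge0}2^{-r\ell}d_\ell.\tag{9}$$
If $p,q\ge1/2$, we also have
$$W_\infty(p,q)\le C\sum_{\ell\ge0}2^{-\ell}d_\ell.\tag{10}$$

To see (10), let $w$ have integral zero on a cube of side $\delta$. Write $w=\sum_i(E_{i-1}w-E_iw)$, where $E_i$ averages over the first $i$ coordinates of the cube. Integrating the $i$-th term in $y_i$ gives a field supported in the cube, bounded by $C\delta\|w\|_\infty$, whose distributional divergence is $w$. Summing over cubes and levels, we get $p-q=\operatorname{div}V$ with $\|V\|_\infty\le C\sum2^{-\ell}d_\ell$.

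The path $(1-t)p+tq$ then solves the continuity equation with velocity at most $2\|V\|_\infty$. This bounds $W_r(p,q)$ for every $1<r<\infty$ [1, Theorem 8.3.1]. Letting $r\to\infty$ proves (10).

For $J\ge0$, split the model into Borel cells on which $d_\ell\le2^{-J\beta}8^{\ell-J}$ for all $\ell\le J$. By a volume argument, this can be done with a number of cells whose logarithm is at most
$$C\sum_{\ell\le J}2^{\ell D}(1+J-\ell)\le C2^{JD}.$$
By (9) and (10), the cells have $W_1$ diameter at most $C2^{-J(\beta+1)}$, and $W_2$ diameter at most $C\epsilon_J$, where
$$\epsilon_J=2^{-J(\beta+2)/2}\ \text{ for }\mathcal D_\beta,\qquad\epsilon_J=2^{-J(\beta+1)}\ \text{ for }\mathcal D_\beta^+.$$

Choose a representative in each cell, and place it in the nets from level $JD+k_0$ on, where $k_0$ is a large constant. Following the representatives $p_0,\dots,p_{J_0}$ of $p$ gives
$$\Gamma_m\le\frac C{\sqrt m}\sum_{J\le J_0}2^{JD/2}\epsilon_J+C2^{-J_0(\beta+1)}.\tag{11}$$
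Take $2^{J_0}\asymp m^{1/(\beta+D)}$ for $\mathcal D_\beta$, and $2^{J_0}\asymp m^{1/D}$ for $\mathcal D_\beta^+$. The sum is geometric, except at the critical dimension, where it equals $J_0+1$. This gives the upper bounds.

*Theorem 3.1(iii).* Apply Lemma 5.1 to the tree of the sequences $(p_0,\dots,p_J)$ arising from $p\in\mathcal D_\beta^+$, rooted at $\delta_0$, with couplings that are optimal for $W_\infty$. There are at most $\exp(C2^{JD})$ such sequences. By (10), the corresponding increments are almost surely bounded by $C2^{-J(\beta+1)}$. Set all the variables to zero on the null set where one of these bounds fails or a value leaves the cube.

The uniform limit $h(x,p)=\lim_JZ_{(p_0,\dots,p_J)}(x)$ is an exact simulator. Under any input law, Hoeffding's inequality and a union bound control the contribution of level $J$ by $C2^{-J(\beta+1)}\sqrt{2^{JD}/m}$ in expectation. The levels beyond $J_0$ contribute at most $C2^{-J_0(\beta+1)}$. This is the right side of (11).

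*Theorem 3.1, lower bounds.* The bound $cm^{-1/2}$ follows from the remark after Definition 1.4. For the other terms, let $\delta=2^{-\ell}$ be small. For a function $\psi$ on the unit cube, let $\psi_Q$ be its copy on $Q\in\mathcal Q_\ell$, with the same height. By the Varshamov–Gilbert lemma, given at least $c\delta^{-D}$ cubes, there are more than $2^{2^k}$ sign vectors $(\zeta_Q)$, with $2^k\asymp\delta^{-D}$, any two of which differ on a fixed fraction of the cubes. Let $a>0$ be a small constant.

For $\mathcal D_\beta^+$, take a smooth $\psi\ne0$, compactly supported in the open cube and orthogonal to the affine functions. Put
$$p_\zeta=1+a\delta^\beta\sum_Q\zeta_Q\psi_Q.$$
Testing against the $C$-Lipschitz function $\delta\sum_Q(\zeta_Q-\zeta'_Q)\psi_Q$ gives $W_1(p_\zeta,p_{\zeta'})\ge c\delta^{\beta+1}$. Apply Proposition 3.1(a) with $\delta^{-D}\asymp m$.

For $\mathcal D_\beta$, take smooth densities $\psi^+,\psi^-$ with disjoint compact supports in the open cube. Take also a smooth density $q$ which vanishes on $B=[1/4,3/4]^D$. Choose all three symmetric about the centre, and put
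$$p_\zeta=(1-a\delta^\beta2^{-D})\,q+a\delta^\beta\sum_{Q\subset B}\psi_Q^{\zeta_Q}.$$
If $\zeta_Q\ne\zeta'_Q$, the support of $\psi_Q^{\zeta_Q}$ is at distance at least $c\delta$ from that of $p_{\zeta'}$. So every coupling moves a mass at least $c\delta^\beta$ by at least $c\delta$. Proposition 3.1(b), with $\delta^{-(\beta+D)}\asymp m$, gives $\Gamma_m\ge c\delta^{\beta+1}$.

In both cases the densities belong to the model, and their mean is the centre of the cube. □

### 5.8 Proof of Theorem 4.1

(i) Let $\sigma^{(i)}$ be the simulation error of $\mathcal M_i$. By Theorem 2.1(i), $\mathbb E\sigma^{(i)}\le L_0\Gamma_m(\mathcal M_i)$. Changing one pair $(X_j,\omega_j)$ changes $\sigma^{(i)}$ by at most $1/m$. Put
$$V=\sup_i\big(A_\Psi\sigma^{(i)}-\mathrm{pen}(i)\big)_+.$$
The bounded differences inequality gives
$$\mathbb P\big(V>A_\Psi\sqrt{t/(2m)}\big)\le\sum_ie^{-x_i-t}\le e^{-t},$$
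so that $\mathbb EV\le A_\Psi/\sqrt m$. For $\mu\in\mathcal M_i$, inequality (6) and the definition of $(\hat\imath,\hat\mu)$ give
$$\mathcal R(\hat\mu)\le\mathrm{crit}_{\hat\imath}(\hat\mu)+\mathrm{pen}(\hat\imath)+\Delta_n+V\le\mathcal R(\mu)+2\,\mathrm{pen}(i)+2\Delta_n+2V.$$
It remains to take expectations.

(ii) Inequality (8) did not use the assumption $\gamma_2=\infty$. So there is a weight $\pm y_i$ for which $Z=\sup_{\mathcal M_1}(\rho_h^m(\mu)-\rho_0)$ has mean at least $2\tau$. By bounded differences, $Z>3\tau/2$ with probability at least $1-e^{-m\tau^2/2}$.

Let $\mathcal M_2$ consist of a Dirac mass in the cube with feature $\rho_0+\tau$, simulated exactly. Such a mass exists, because $\rho_0+Z$ never exceeds the maximum of the weight on the cube. Its risk and its criterion both equal $(2-\rho_0-\tau)^2$, which is at most $(2-\rho_0)^2-2\tau$. On the event $Z>3\tau/2$,
$$\inf_{\mathcal M_1}\mathrm{crit}_1=(2-\rho_0-Z)^2<(2-\rho_0-\tau)^2-\tau.$$
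So $\mathcal M_1$ is selected whenever $\mathrm{pen}(1)\le\tau$. □
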